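# Neural-PI Control with Hidden Integrators: Finite-Horizon Optimality among Passive Controllers with Size Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structured neural-PI controllers obtain stability and steady-state optimality on equilibrium-independent passive networks by restricting their feedback laws to be monotone. We show that this restriction can cost an unbounded factor in transient performance, and that one modification removes the loss relative to passive controllers. The modification adds hidden integrators, coupled by a fixed skew-symmetric matrix and read out through the gradient of a two-layer convex network. The usual guarantees then hold for all weights. For bounded disturbances that hit a network in agreement, the new controllers approximate every Lipschitz passive controller on any finite horizon. Without communication, they have the same infimal transient cost as that entire class. A passive ReLU controller with $N$ neurons, $n_\xi$ states and $m$ channels is matched to accuracy $O(K^{-1/2})$ by $O(N+n_\xi+mK)$ neurons and integrators. If the passive controller augments a PI loop and the loop converges exponentially, the state trajectories are matched for all time. Finally, for every large horizon $T$ we give a two-node linear network with quadratic cost on which the new design costs $O(T^{1/3})$. On this network, every communication-free monotone PI controller and every linear passive controller costs at least $T/4$. The approximation results are existence theorems and use large weights.

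## I. Introduction

A controller for a large physical network has to work with little knowledge of the plant. It should bring the outputs to agreement, share the steady-state effort economically, and keep the transient cheap. Cui, Jiang, Zhang and Shi [1] meet the first two requirements on networks of equilibrium-independent passive (EIP) nodes [3] by making the proportional and integral laws monotone neural networks. Their sequel [2] treats vector-valued laws through gradients of input convex networks [5]. In both papers the third requirement is left to training.

Training can only find what the architecture contains. The approximation theorems in [1], [2] concern a single monotone or convex function. They do not compare the resulting controllers with other controllers that would be equally safe. The natural benchmark is the class of passive controllers: any of them can be added to the loop without losing output agreement, and converse theorems tie passivity to stability against all passive environments [12]. A passive controller may have negative slopes, nonconvex stored energy and unstable internal dynamics, all of which convexity seems to exclude.

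The same comparison is missing for related designs. Neural port-Hamiltonian models [6], [7], [11] and recurrent equilibrium networks [8] have stability or dissipativity built in, and [9] approximates systems already given in port-Hamiltonian form. Energy tanks and passivity observers [16], [17] can supervise an arbitrary control law, but they give up the convex structure. This leaves the following question: *can a controller built on the gradient of a convex network match every passive controller, without being much larger?*

**Contributions.**

1. We add to the neural-PI law a unit of hidden integrators. Its only nonlinearity is the gradient of a two-layer convex softplus network, as in [2], and its coupling matrix is fixed. Under the usual EIP and cost assumptions, output agreement and optimal allocation hold for all weights (Theorem 1).
2. On a finite horizon, a unit started at rest can imitate any Lipschitz controller along all bounded, rate-limited inputs that start from zero and on which that controller never supplies net energy. The energy condition is necessary. For ReLU controllers, the size of the unit is linear in the size of the controller, plus a term that depends on the accuracy (Theorem 2).
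3. For compact sets of disturbances that start in agreement, the design performs as well as any Lipschitz passive controller over a finite horizon (Theorem 3 and Corollary 1). It matches exponentially convergent loops for all time (Theorem 4).
4. Communication-free monotone PI control loses an unbounded factor against the design, already for a linear plant with quadratic cost. So does every incrementally passive controller, including linear passive controllers of any order (Theorem 5).

The closest approximation results we know come from lossless and Hamiltonian realization. Sandberg, Delvenne and Doyle [13] approximate linear dissipative systems by lossless ones, and active systems by nonlinear lossless systems that carry an initial charge. Tao [14] embeds flows in potential wells by a cotangent lift. We use this lift in its input-output form [15]. We also borrow analog computation by polynomial differential equations [18], the extraction of polynomials from an activation function [19], and the idea of an energy valve [17]. The new steps are a sampler that cancels the back-action of the lift, a rotation that makes the energy convex without changing the output, and a start-up argument that needs no initial charge.

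Sections II and III give the model and the problem. Section IV presents the controller, Section V the approximation theorem, and Section VI its closed-loop consequences. Section VII proves the separation, and Section VIII concludes.

## II. Preliminaries and Background

### A. Notations and preliminaries

We write $|\cdot|$ for the Euclidean norm, and
$$a^+=\max\{a,0\},\qquad \mathrm{sp}(a)=\log(1+\exp a),\qquad \mathrm{clip}_b(a)=\max\{-b,\min\{a,b\}\}.$$
Scalar functions act entrywise on vectors. A scalar function is *strongly increasing* if its difference quotients have a positive lower bound.

In a *ReLU network with $N$ neurons*, neuron $j$ is the positive part of an affine function of the inputs and of neurons $1,\dots,j-1$. The outputs are affine in the inputs and the neurons. Depth and weights are unrestricted. The symbol $C_0$ denotes an absolute constant, which may grow from line to line.

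### B. Networked system model

We use the model of [1] on a connected graph with incidence matrix $E$, with the constant load $d$ written explicitly:
$$\dot x_i=f_i(x_i,u_i),\quad y_i=h_i(x_i),\quad u=w-d-E\psi(\eta),\quad \dot\eta=E^\top y. \tag{1}$$
The tracking error is $e=\bar y\mathbf 1-y$. The neural-PI law of [1], [4], with an extra input $w_{\rm add}$, is
$$w=p(e)+r(s)+w_{\rm add},\qquad \dot s=e-\hat c\tilde E\phi\big(\tilde E^\top\nabla \mathcal C(r(s))\big). \tag{2}$$
Here $\mathcal C(w)=\sum_i\mathcal C_i(w_i)$ is the allocation cost, $\tilde E$ is the incidence matrix of a connected communication graph, and $\hat c=\mathrm{diag}(c_i)\succ0$. We write $\varphi=(x,\eta,s)$.

**Assumption 1 (Network and PI law).**

(i) The functions $f_i,h_i$ are $C^1$. There is $\rho>0$ such that, for every equilibrium pair $(x_i^*,u_i^*)$,
$$\dot W_i(x_i,x_i^*)\le-\rho(y_i-y_i^*)^2+(y_i-y_i^*)(u_i-u_i^*). \tag{3}$$
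The storage $W_i$ is jointly continuous. In $x_i$ it is $C^1$, positive definite about $x_i^*$, and radially unbounded.

(ii) The functions $\psi_l,p_i,r_i$ are Lipschitz and strongly increasing, and $p_i(0)=r_i(0)=0$.

(iii) Either $\phi=0$ (no communication), or the following holds. Each $\phi_l$ is locally Lipschitz with $a\phi_l(a)>0$ for $a\ne0$, and $\mathcal C_i'(a)=\mathcal C_{\rm o}'(c_ia)$ for a strictly increasing, locally Lipschitz $\mathcal C_{\rm o}'$.

(iv) For each load considered, the loop with $w_{\rm add}=0$ has an equilibrium $\varphi^*$ with $y^*=\bar y\mathbf 1$.

## III. Problem Formulation

### A. Stability and steady-state criteria

For all weights, $\varphi^*$ should be stable and $e$ should tend to zero. With communication, $w$ should also converge to the minimizer of $\mathcal C(w)$ subject to $\mathbf 1^\top w=\mathbf 1^\top(u^*+d)$.

### B. Transient criterion and the benchmark class

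A *port* is a matrix $P_a$. A controller at that port measures $P_ae$, produces $v_a$, and contributes $P_a^\top v_a$ to $w_{\rm add}$. This covers controllers at single nodes, on edges, and on groups of communicating nodes. We fix finitely many ports.

**Definition 1 (Benchmark controller).** A benchmark controller with $m$ channels is a system
$$\dot\xi=F(\xi,e),\qquad v^\circ=H(\xi,e),\qquad \xi(0)=0\in\mathbb R^{n_\xi}, \tag{4}$$
where $(F,H)$ is Lipschitz and vanishes at the origin. It is *passive* if every continuous input satisfies
$$\int_0^t e^\top v^\circ\,dt'\ge0\quad\text{for all }t\ge0. \tag{5}$$

No storage function has to be known.

A *scenario* is a load $d$ together with an initial value $\varphi(0)$ for which $y(0)=\bar y\mathbf 1$. A load step on a synchronized grid is the standard example. Given a probability distribution on a compact set of scenarios and a continuous running cost $q$, the transient cost is
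$$\mathcal J=\mathbb E\int_0^Tq(y,w)\,dt. \tag{6}$$

## IV. Neural-PI Control with Hidden Integrators

### A. Structured controller design

**Controller Design 1 (Hidden integrators).** A *unit* with $m$ channels has state $z\in\mathbb R^m\times\mathbb R^{2n_h}$. It is defined by a constant $\kappa>0$ and a network
$$g(z)=a_0\,\mathrm{sp}\Big(c_0^\top z+b_0+\sum_{j=1}^Ma_j\,\mathrm{sp}(c_j^\top z+b_j)\Big),\qquad a_0,\dots,a_M\ge0. \tag{7}$$
With $\lambda(z)=\nabla g(z)-\nabla g(0)+\kappa z$, its equations are
$$\dot z=(J-\kappa I)\lambda(z)+Be,\qquad v=B^\top\lambda(z),\qquad z(0)=0, \tag{8}$$
where
$$J=\begin{bmatrix}0&0&0\\0&0&I_{n_h}\\0&-I_{n_h}&0\end{bmatrix},\qquad B=\begin{bmatrix}I_m\\0\\0\end{bmatrix}.$$
The *size* of the unit is $m+2n_h+M$. The controller is (2) with one unit at each port.

The function $g$ is convex and has bounded Hessian, so $\lambda$ is Lipschitz and strongly monotone. For $n_h=0$ the unit is a leaky version of the integral term in [2]. In general it is a monotone port-Hamiltonian system in the sense of [10]. Its storage
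$$S(z)=g(z)-g(0)-\nabla g(0)^\top z+\tfrac\kappa2|z|^2\ \ge\ \tfrac\kappa2|z|^2$$
satisfies
$$\dot S=e^\top v-\kappa|\lambda|^2. \tag{9}$$

### B. Stability and steady-state optimality

**Theorem 1 (Guarantees for all weights).** Under Assumption 1 and Controller Design 1, the equilibrium $(\varphi^*,0)$ is stable. Every solution is bounded and satisfies $e\to0$ and $z_a\to0$.

Suppose also that there is communication, that each $h_i$ is injective, and that $f_i(x_i^*,u_i)=0$ only for $u_i=u_i^*$. Then $w$ converges to the optimal allocation.

*Proof.* We extend the Lyapunov argument of [1]. Put
$$V=\sum_iW_i+\sum_l\int_{\eta_l^*}^{\eta_l}\big(\psi_l(a)-\psi_l(\eta_l^*)\big)da+\sum_i\int_{s_i^*}^{s_i}\big(r_i(a)-r_i(s_i^*)\big)da,$$
$$\Psi(s)=\sum_{l=(i,j)}(c_ir_i-c_jr_j)\,\phi_l\big(\mathcal C_{\rm o}'(c_ir_i)-\mathcal C_{\rm o}'(c_jr_j)\big)\ge0,$$
where the last sum runs over communication edges.

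With communication, $\Psi$ vanishes only when all $c_ir_i(s_i)$ agree. The equation $\dot s=0$ at $\varphi^*$ gives $\Psi(s^*)=0$, and hence $r(s^*)^\top\hat c\tilde E=0$. Differentiating $V$ and using (3) and $e^\top p(e)\ge0$, we obtain in both cases
$$\dot V\le-\rho|e|^2-\Psi(s)-e^\top w_{\rm add} \tag{10}$$
for an arbitrary signal $w_{\rm add}$.

By (9), the proper positive definite function $V+\sum_aS_a$ has derivative at most $-\rho|e|^2-\Psi-\sum_a\kappa_a|\lambda_a|^2$. Stability, boundedness and the two limits follow from LaSalle's principle.

Under the additional hypotheses, on the limit set the marginal costs agree and $x=x^*$, so $u=u^*$. Therefore $\mathbf 1^\top w=\mathbf 1^\top(u^*+d)$. These are the optimality conditions of the strictly convex allocation problem. ∎

## V. Approximation of Passive Controllers

### A. The approximation theorem

**Theorem 2 (Approximation with linear size).** Let (4) have Lipschitz constant $L$, and let $R,T>0$. There is a constant $C=C(m,L,R,T)$ with the following property.

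Let $K\ge1$ be an integer, and let a ReLU network $(\hat F,\hat H)$ with $N$ neurons be within $1/K$ of $(F,H)$ on the ball of radius $C$. Then there is a unit of size at most
$$C_0\,(N+n_\xi+mK)$$
such that
$$|v(t)-v^\circ(t)|\le C/\sqrt K \tag{11}$$
for every input $e$ and every $t\le T$ for which the following hold on $[0,t]$: $e(0)=0$, $|e|\le R$, $e$ is $R$-Lipschitz, and (5) is satisfied.

**Remark 1 (Scope).** If $(F,H)$ is a ReLU network, then $N$ is its own number of neurons for every $K$. For any other Lipschitz map some finite $N$ works. The constant $C$ does not depend on $N$ or $n_\xi$, although it may be exponential in $LT$.

**Remark 2 (Necessity).** By (9), every unit satisfies (5), and so does every uniform limit of outputs of units. The energy condition is therefore the only obstruction on these inputs.

The proof replaces (4) by a sampled controller and realizes the latter as a Hamiltonian system with a rotational symmetry. A fast rotation then makes the Hamiltonian convex. The outer neuron in (7) acts as a gate that holds the system at rest until it has absorbed energy.

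### B. A sampled controller and its convex realization

Let $\Delta=T/K$, $\theta=33R\Delta$ and $\mu=C_1/\sqrt K$, where $C_1=C_1(m,L,R,T)$ is chosen in Section V-D.

The sampled controller runs on its own clock $\tau$, and a prime denotes $d/d\tau$. Its input is a continuous signal $\sigma(\tau)$, which will be the integral of $e$. Let $\sigma_k$ be the mean of $\sigma$ over $I_k=[k\Delta,(k+1)\Delta)$, with $\sigma_k=0$ for $k<0$. Starting from zero, define
$$\hat e'=\sum_{k=0}^{K-1}\mathbf 1_{I_k}(\tau)\,\frac{\sigma_{k-1}-2\sigma_{k-2}+\sigma_{k-3}}{\Delta^2}, \tag{12}$$
$$\hat\xi'=\hat F(\hat\xi,\hat e),\qquad \omega=\mathrm{dz}\big(\hat H(\hat\xi,\hat e)\big)+3\mu\,\mathrm{fr}(\hat e). \tag{13}$$
The dead zone and the friction term are
$$\mathrm{dz}(a)=a-\mathrm{clip}_\mu(a),\qquad \mathrm{fr}(a)=\big(\mathrm{clip}_{2\theta}(a)-\mathrm{clip}_\theta(a)\big)/\theta .$$

On $I_k$, the signal $\hat e$ interpolates linearly between $(\sigma_{k-2}-\sigma_{k-3})/\Delta$ and $(\sigma_{k-1}-\sigma_{k-2})/\Delta$. Thus, for $\tau\le T$, the value $\hat e(\tau)$ is an average of difference quotients of $\sigma$ with step $\Delta$, taken inside $[\tau-4\Delta,\tau]$. Here $\sigma=0$ at negative times.

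The next three lemmas use only that the right-hand sides of (13) form a ReLU network with $O(N+m)$ neurons. Put $\mathcal S=N+n_\xi+mK$. We identify $\mathbb R^{2n_h}$ with $\mathbb C^{n_h}$, so that $J$ acts on the hidden coordinates as multiplication by $-\mathrm i$.

**Lemma 1 (Hamiltonian realization).** For all $T_2,\bar\sigma,\varepsilon>0$ there are $n_h\le C_0\mathcal S$, a real polynomial $G(\sigma,Z)$ on $\mathbb R^m\times\mathbb C^{n_h}$, and a point $Z_0\ne0$ such that:

(i) $G$ is a linear combination of at most $C_0\mathcal S$ terms $\ell(Z)^k$ and $\sigma_i\ell(Z)^k$, with $\ell$ real-linear and $k\le6$;

(ii) $G(\sigma,\exp(\mathrm ia)Z)=G(\sigma,Z)$ for all real $a$;

(iii) for every continuous $\sigma$ bounded by $\bar\sigma$ on $[0,T_2]$, the solution of $Z'=-\mathrm i\nabla_ZG$, $Z(0)=Z_0$, satisfies $|Z|=|Z_0|$ and $|\nabla_\sigma G-\omega|\le\varepsilon$.

The proof is in Appendix A. Now define
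$$U_\Omega(\sigma,Z)=G(\sigma,Z)+\tfrac\mu2|\sigma|^2+\tfrac\Omega2|Z|^2. \tag{14}$$
By (ii), the last term only multiplies the solution by $\exp(-\mathrm i\Omega\tau)$. It does not change the output $\nabla_\sigma U_\Omega$, so we may take $\Omega$ as large as we like.

**Lemma 2 (Convexification).** Fix such a $G$, a compact set, and $\varepsilon>0$. For all large $\Omega$ there is a function
$$U(z)=c_0^\top z+b_0+\sum_{j=1}^Ma_j\,\mathrm{sp}(c_j^\top z+b_j),\qquad a_j\ge0,\quad M\le C_0\mathcal S,$$
with $|\nabla U-\nabla U_\Omega|\le\varepsilon$ on that set.

The proof is in Appendix B.

### C. Gating

**Lemma 3 (Gated simulation).** For all $T_2,\nu,\varepsilon>0$ there is a unit of size at most $C_0\mathcal S$ with the following property. For every continuous input with $|e|\le R$ on $[0,T_2]$, there are a continuous *gate* $\gamma(t)\in(0,1)$ and a $C^1$ *energy level* $\Lambda(t)$, with $\Lambda(0)=0$, such that on $[0,T_2]$:

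(a) $|v-\gamma(\omega+\mu\sigma)|\le\varepsilon$;

(b) $|\dot\Lambda-e^\top(\omega+\mu\sigma)+\nu\gamma|\le\varepsilon$;

(c) $\gamma\ge1-\varepsilon$ whenever $\Lambda\ge\varepsilon$;

(d) $S(z)\le\Lambda^++\varepsilon$.

Here $\sigma(t)=\int_0^te$. The sampled controller runs on the clock $\tau(t)=\int_0^t\gamma$ and receives the value $\sigma(t)$ at clock reading $\tau(t)$. Its variables are regarded as functions of $t$.

*Proof.* Apply Lemma 1 with $\bar\sigma=RT_2$ and a small tolerance. Apply Lemma 2 on
$$\mathcal B=\{|\sigma|\le\bar\sigma+1,\ |Z|\le|Z_0|+1\}$$
with a small tolerance $\varepsilon'$. Translate coordinates so that $(0,Z_0)$ becomes $z=0$, and set
$$g=\beta^{-1}\mathrm{sp}\big(\beta(U-U(0)-\varepsilon/2)\big),\qquad \kappa=\frac{\nu}{\Omega^2|Z_0|^2}.$$
Along a solution put $\Lambda=U(z)-U(0)$ and $\gamma=\mathrm{sp}'(\beta(\Lambda-\varepsilon/2))$. The parameters are chosen in the order $G,\varepsilon',\Omega,\beta$.

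We have $\lambda=\gamma\nabla U+\mathsf r$, where $\mathsf r=\kappa z-\nabla g(0)$. Since $\nabla g(0)=\mathrm{sp}'(-\beta\varepsilon/2)\nabla U(0)$, a large $\beta$ gives $\mathsf r=O(\Omega^{-2})$ on $\mathcal B$. Also $\nabla U=O(\Omega)$ there. Hence, while the solution remains in $\mathcal B$,
$$\dot z=\gamma J\nabla U_\Omega(z)+Be+O(\varepsilon'+\Omega^{-1}).$$

Let $z^\circ$ solve this equation without the error term, for the *same* signal $\gamma(t)$. It is the rotated solution of Lemma 1, run on the clock $\tau$. The term proportional to $\Omega$ is linear and skew-symmetric, so it does not affect $\frac{d}{dt}|z-z^\circ|^2$. Gronwall's inequality therefore gives
$$|z-z^\circ|=O(\varepsilon'+\Omega^{-1}),$$
with a constant independent of $\Omega$ and $\beta$. In particular $z$ stays in $\mathcal B$. Since $\nabla_\sigma U_\Omega$ does not depend on $\Omega$, Lemma 1(iii) yields (a).

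Next, because $J$ is skew-symmetric,
$$\dot\Lambda=e^\top\nabla_\sigma U-\kappa\gamma|\nabla U|^2+\nabla U^\top(J-\kappa I)\mathsf r .$$
The last term is $O(\Omega^{-1})$. Moreover $|\nabla U|/\Omega=|Z_0|+O(\varepsilon'+\Omega^{-1})$, so $\kappa|\nabla U|^2$ is as close to $\nu$ as we wish. This proves (b).

Property (c) holds for large $\beta$. Property (d) follows from $0\le g\le\Lambda^++\beta^{-1}\log2$ and the smallness of $\kappa$ and $\nabla g(0)$. ∎

### D. Proof of Theorem 2

Let the hypotheses hold on $[0,\bar t]$, where $\bar t\le T$. All estimates below are on this interval. Constants $C$ depend only on $m,L,R,T$.

Take a small $\delta\le\min\{1/K,\ \mu mT\theta/2\}$. Apply Lemma 3 with $T_2\ge T$ and with $\nu,\varepsilon$ such that $(\nu+\varepsilon)T+\varepsilon\le\delta$. Put $A(t)=\int_0^te^\top\omega$. By (b) and (c),
$$A(t)+\tfrac\mu2|\sigma(t)|^2\ge\delta\quad\Longrightarrow\quad\Lambda(t)\ge\varepsilon\ \text{ and }\ \gamma(t)\ge1-\delta. \tag{15}$$

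*Step 1: if $A\ge-\delta$ on $[0,t]$, then $|\hat e-e|\le\theta$ on $[0,t]$.*

By (15), at each of these times either $\gamma\ge1-\delta$ or $|\sigma|<\delta_1:=2\sqrt{\delta/\mu}$. Integration by parts gives
$$\int_0^te_i^2\,\mathbf 1_{\{|\sigma_i|<\delta_1\}}=\int_0^te_i\,d\big(\mathrm{clip}_{\delta_1}\sigma_i\big)\le R(1+T)\delta_1 .$$
By the Cauchy–Schwarz inequality, a sufficiently small $\delta$, independent of the input, ensures
$$\int_0^t(1-\gamma)|e|\le R\Delta^2. \tag{16}$$

Extend $e$ by $0$ and $\gamma$ by $1$ to negative times. Suppose that two times $t''<t'\le t$ have clock readings at most $4\Delta$ apart, but $|e(t')-e(t'')|\ge32R\Delta$. Then $t'-t''\ge32\Delta$, and $|e|\ge16R\Delta$ at one endpoint. Hence $|e|\ge8R\Delta$ on a subinterval of length $8\Delta$. By (16), the clock advances by at least $8\Delta-\Delta/8$ on that subinterval, which is a contradiction.

So $e$ varies by at most $32R\Delta$ over any $4\Delta$ of clock time. Each difference quotient entering $\hat e$ has the form
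$$\Delta^{-1}\!\int\gamma e+\Delta^{-1}\!\int(1-\gamma)e,\qquad\text{with}\quad\int\gamma=\Delta.$$
The first term is within $32R\Delta$ of the current value of $e$. The second is at most $R\Delta$ by (16). This proves the claim.

The claim has two consequences. First, $(\hat\xi,\hat e)$ stays in a ball of radius $C$ by Gronwall's inequality, so the bound on $(\hat F,\hat H)-(F,H)$ applies. Second,
$$e^\top\mathrm{fr}(\hat e)\ge\max\{0,\ \|e\|_1-3m\theta\}. \tag{17}$$
Indeed, $\mathrm{fr}(\hat e_i)$ is zero or has the sign of $e_i$, and it equals $\mathrm{sign}(e_i)$ when $|e_i|\ge3\theta$.

*Step 2: start-up.*

Let $t_1$ be the first time at which $\int_0^t\|e\|_1=10mT\theta$, or $\bar t$ if there is none. Since $e(0)=0$ and $e$ is $R$-Lipschitz, $\int_0^t|e|\ge|e(t)|^2/(2R)$. Hence $e$, $\xi$ and $v^\circ$ are at most $C/\sqrt K$ in norm on $[0,t_1]$.

While $A\ge-\delta$, Step 1 gives the same bound for $\hat e$, $\hat\xi$ and $\hat H$, whatever the gate does. These constants do not depend on $C_1$. For large $C_1$ we thus have $|\hat H|\le\mu$, so $\omega=3\mu\,\mathrm{fr}(\hat e)$. By (17), $A$ is then nondecreasing. By continuity, $A\ge0$ and all these bounds hold throughout $[0,t_1]$.

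*Step 3: the gate stays open.*

Suppose $t_1<\bar t$. By (17), $A(t_1)\ge21\mu mT\theta>\delta$. Let $t_2\le\bar t$ be maximal such that $A\ge\delta$ on $[t_1,t_2]$.

On that interval, $\gamma\ge1-1/K$ by (15), and $|\hat e-e|\le\theta$ by Step 1. Compare $d\hat\xi/dt=\gamma\hat F(\hat\xi,\hat e)$ with (4), starting from the bounds of Step 2. This gives
$$|\hat H(\hat\xi,\hat e)-v^\circ|\le C/\sqrt K\le\mu\quad\text{on }[0,t_2],$$
where again $C$ does not depend on $C_1$, and $C_1$ is now fixed large enough.

Thus $\|\mathrm{dz}(\hat H)-v^\circ\|_\infty\le2\mu$. By (5) and (17), for $t\in[t_1,t_2]$,
$$A(t)\ge-2\mu\int_0^t\|e\|_1+3\mu\int_0^t\big(\|e\|_1-3m\theta\big)\ge\mu mT\theta\ge2\delta .$$
Therefore $t_2=\bar t$.

We have shown that $\|\omega-v^\circ\|_\infty\le5\mu$ on $[0,\bar t]$. After $t_1$, (11) follows from Lemma 3(a) and $\gamma\ge1-1/K$. Before $t_1$, both $v$ and $v^\circ$ are $O(\mu)$. ∎

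## VI. Transient Optimality in Closed Loop

### A. Finite horizon

Place a passive benchmark controller at each port of the loop (1), (2), and mark the resulting signals by $^\circ$. By (5) and (10), the solutions exist for all time.

**Theorem 3 (Closed-loop approximation).** Let Assumption 1 hold, and fix $T$ and a compact set of scenarios. There are $R$ and $C'$ such that, for all large $K$, replacing each benchmark controller by its unit from Theorem 2 gives
$$|\varphi-\varphi^\circ|+|w-w^\circ|\le C'/\sqrt K\quad\text{on }[0,T]$$
in every scenario.

*Proof.* The values of $(\varphi^\circ,w^\circ)$ on $[0,T]$ lie in a compact set. Choose $R$ to bound $|P_ae|$ and $|P_a\dot e|$, as computed from (1), on the unit neighborhood of that set.

Along a solution with units, run each benchmark controller in open loop on the actual input $P_ae$. The state $\varphi$, together with these benchmark states, solves the benchmark loop with an additive error in $w$. While $(\varphi,w)$ stays in the neighborhood, this error is $O(K^{-1/2})$ by Theorem 2.

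Gronwall's inequality gives the stated bound on that interval. For large $K$, the bound prevents the solution from leaving the neighborhood. ∎

**Corollary 1 (Optimality among passive controllers).** Let Assumption 1 hold. The infimum of (6) over Controller Design 1, with $p$ and $r$ also free, is at most the cost of any passive benchmark controllers acting alone at the same ports.

If there is one port per node, $\phi=0$ and $s(0)=0$, then this infimum equals the infimum over all passive benchmark controllers at the nodes.

*Proof.* Take $p_i(a)=r_i(a)=\alpha a$. At $\alpha=0$ the benchmark controllers act alone. That loop has solutions on $[0,T]$: the first two sums in $V$ have derivative at most $|r(s^*)|^2/(4\rho)-e^\top w_{\rm add}$, and (5) applies. The cost is continuous in $\alpha$ at $0$, so the first claim follows from Theorem 3.

In the second setting, the whole controller at each node is itself Lipschitz and passive, which gives the reverse inequality. ∎

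By Theorem 1, every controller in the approximating sequence keeps the stability and steady-state guarantees, even on plants for which it was not designed.

### B. Beyond the horizon

A unit may hold energy at time $T$, and releasing it later could spoil the response. The next lemma, proved in Appendix C, shows that the unit can be made to dissipate this energy.

**Lemma 4 (No late release).** In Theorem 2, let $\epsilon_0>0$ and $t_0=T/3$. There is a unit of size at most $C_0\mathcal S$ for which (11) holds under the additional hypothesis that $\|v^\circ\|_\infty\le\epsilon_0$ on $[t_0,t]$.

If all hypotheses hold on $[0,T]$, then for every $t\ge t_0$ such that the continuous input satisfies $|e|\le R$ on $[0,t]$,
$$\int_{t_0}^te^\top v\ge-\frac C{\sqrt K}-\epsilon_0\int_{t_0}^{\min\{t,3T\}}\|e\|_1 . \tag{18}$$

**Theorem 4 (Approximation for all time).** In the setting of Theorem 3, suppose there are $C_2,\alpha>0$ such that, in every scenario,
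$$|\varphi^\circ(t)-\varphi^*|+\sum_a|v_a^\circ(t)|\le C_2\exp(-\alpha t)$$
for some equilibrium $\varphi^*$ as in Assumption 1(iv). Then for every $\epsilon>0$ there are $K$ and units obeying the size bound of Theorem 2 such that, in every scenario,
$$\sup_{t\ge0}|\varphi(t)-\varphi^\circ(t)|\le\epsilon,\qquad\int_0^\infty|y-y^\circ|^2dt\le\epsilon .$$

*Proof.* By uniform convergence, $\varphi^*$ depends continuously on the scenario, so these equilibria form a compact set. Take $R$ large enough to also bound $|P_ae|$ within distance $1$ of this set.

Use the units of Lemma 4 with $\epsilon_0=2C_2\exp(-\alpha T/3)$. The proof of Theorem 3 still applies for large $K$. The additional hypothesis of Lemma 4 is maintained because the open-loop benchmark outputs stay within $O(K^{-1/2})$ of $v_a^\circ$.

Center $V$ at $\varphi^*$. While $|\varphi-\varphi^*|\le1$, inequalities (10) and (18), with the Cauchy–Schwarz and Young inequalities, give for $t\ge t_0$
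$$V(t)+\frac\rho2\int_{t_0}^t|e|^2\le V(t_0)+\frac{C'}{\sqrt K}+C_3\epsilon_0^2T,$$
where $C_3$ depends only on $\rho$ and the ports.

The right side tends to zero uniformly over scenarios when first $K\to\infty$ and then $T\to\infty$. Since $V$ is jointly continuous and positive definite, $\varphi$ stays arbitrarily close to $\varphi^*$ after $t_0$, and $\int_{t_0}^\infty|e|^2$ is arbitrarily small. The same is true of the benchmark loop. The interval $[0,t_0]$ is covered by the bound of Theorem 3. ∎

## VII. Case Study: An Unbounded Performance Gap

Consider two nodes with linear dynamics, joined by a linear edge and started at rest. In terms of the tracking errors,
$$m_1\dot e_1=-\rho_1e_1-w_1+d_1-\eta,\qquad \dot e_2=-\rho_2e_2-w_2+d_2+\eta,\qquad \dot\eta=e_1-e_2. \tag{19}$$
Take $\rho_1=T^6$, $\rho_2=T^{-2}$, $d_1=\rho_1+4$, and $d_2=\pm1$ with equal probability. The cost is
$$\mathcal J=\mathbb E\int_0^T\big(e_1^2+e_2^2+T^{-13}w_1^2+T^4w_2^2\big)dt .$$
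Node 2 oscillates and is expensive to actuate. Node 1 is cheap to actuate, but so heavily damped that it barely responds to the oscillation.

A controller is *incrementally passive* if any two of its responses from the same initial state satisfy $\int_0^t(e-e')^\top(w-w')\ge0$ for all $t$. This includes every linear passive controller, centralized or not.

**Theorem 5 (Separation).** For all large $T$ and all sufficiently small $m_1>0$:

(i) every incrementally passive controller has $\mathcal J\ge T/4$;

(ii) every law $w_i=p_i(e_i)+r_i(\int_0^te_i)$, with $p_i,r_i$ Lipschitz, nondecreasing and zero at the origin, has $\mathcal J\ge T/4$;

(iii) Controller Design 1, without communication and with one unit per node, achieves $\mathcal J\le C_0T^{1/3}$.

*Proof of (i) and (ii).* Suppose $\mathcal J<T/4$. Let a tilde denote half the difference between the responses to $d_2=1$ and $d_2=-1$, and put $\tilde s_i=\int_0^t\tilde e_i$. By the parallelogram law, the cost of the half-difference is less than $T/4$. Hence
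$$\int_0^T|\tilde e_i|\le T/2,\qquad|\tilde\eta|\le T,\qquad\int_0^T|\tilde w_2|\le1/T .$$

We claim that $|\tilde s_1|\le T^{-2}$. In case (i), the energy balance of the half-difference gives $\rho_1\int\tilde e_1^2\le\int|\tilde e_2|\le T$. The claim follows from the Cauchy–Schwarz inequality.

In case (ii) the controller is passive, and each response has $\int_0^T|e_i|\le T$. Its energy balance gives $m_1e_1^2/2\le(d_1+1)T$, so $m_1|e_1|\le1$ when $2m_1(d_1+1)T\le1$. Consider a maximal interval on which $\tilde s_1>0$. There, monotonicity gives $\tilde w_1\ge0$ whenever $\tilde e_1>0$. Thus
$$m_1\frac{d}{dt}\tilde e_1^+\le-\rho_1\tilde e_1^++|\tilde\eta|\quad\text{almost everywhere.}$$
Integrating from the left endpoint gives $\rho_1\tilde s_1\le1+T^2$. Negative excursions are treated in the same way, and the claim follows.

The second node satisfies $\ddot{\tilde s}_2+\tilde s_2=1+\tilde s_1-\rho_2\tilde e_2-\tilde w_2$. Variation of constants gives $|\tilde e_2(t)-\sin t|\le3/T$. Hence $\int_0^T\tilde e_2^2\ge T/2-C_0$, a contradiction for large $T$.

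*Proof of (iii).* Put $b=T^{1/3}\ge10$, and take $w_2=0$ and
$$w_1=\big(\min\{b\rho_1e_1,\ \rho_1-(\rho_1-b)e_1\}\big)^+ .$$
This law is not monotone, but it is passive because $e_1w_1\ge0$. Also $|w_1|\le\rho_1$, so the effort costs at most $1$.

The function $\Theta(e_1)=\rho_1e_1+w_1$ has slope at least $b$, and it equals $\rho_1+be_1$ on $[1/b,1]$. The deviation $\varpi=e_1-\Theta^{-1}(d_1-\eta)$ satisfies
$$m_1\frac d{dt}|\varpi|\le-b|\varpi|+m_1|\dot\eta|/b .$$
As $m_1\to0$, therefore, $\varpi\to0$ in $L^2(0,T)$, and $(\eta,e_2)$ converges uniformly to the solution of the reduced system. While $|\eta|\le3$, that system is
$$e_1=(4-\eta)/b,\qquad\dot\eta=e_1-e_2,\qquad\dot e_2=-\rho_2e_2+d_2+\eta .$$

Its equilibrium has $e_2^*=(4+d_2)/(b+\rho_2)$ and $\eta^*=\rho_2e_2^*-d_2$. The deviations $X=\eta-\eta^*$ and $Y=e_2-e_2^*$ satisfy
$$\tfrac12\tfrac d{dt}(X^2+Y^2)\le-X^2/b,\qquad\tfrac d{dt}(XY)=X^2-Y^2-(b^{-1}+\rho_2)XY .$$
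Initially $X^2+Y^2\le1.2^2$, so $|\eta|<3$ throughout. The first relation gives $\int X^2\le b$, and the second then gives $\int Y^2\le C_0b$.

Since $e_1$ and $e_2^*$ are $O(1/b)$, the cost is at most $C_0(b+T/b^2)$, which is $O(T^{1/3})$. Corollary 1 transfers this bound to Controller Design 1. ∎

## VIII. Conclusion

Monotone PI control can be far from the best passive controller, but convexity is not the cause. With hidden integrators and a fixed rotation, the gradient of a two-layer convex network matches every Lipschitz passive controller on a finite horizon, for bounded disturbances that start in agreement. It keeps the stability and allocation guarantees for all weights. For ReLU controllers, its size is linear in theirs, up to an additive term that depends on the accuracy.

The construction uses large weights and a fast internal rotation. We do not prove that gradient descent finds these weights, or that the approximation tolerates noise or limited precision. The best performance under a bound on the weights remains open, as does the necessity of the term $mK$.

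## Appendix

### A. Proof of Lemma 1

We first realize (12), (13) approximately by a quadratic differential equation. All estimates are uniform over the admissible signals $\sigma$ on $[0,T_2]$.

*The processor.* Let $\hat e'=\alpha(\tau)$, where $\alpha$ is any continuous signal with $|\alpha|\le4\bar\sigma/\Delta^2$. Give each ReLU neuron a state $o_j$. Its preactivation $a_j$ is affine in $(\hat\xi,\hat e,o_1,\dots,o_{j-1})$. For small $\delta>0$ and large $\Gamma$, set
$$o_j'=\Gamma(\delta^2+a_jo_j-o_j^2).$$
The roots of the right side are $o_\pm(a_j)=\big(a_j\pm\sqrt{a_j^2+4\delta^2}\big)/2$, and we start $o_j$ at $o_+(a_j)$. In (13), use the states $o_j$ in place of the neurons. Then $\hat\xi'$ and the output are affine in the processor state $X_{\rm p}=(\hat e,\hat\xi,o)$.

Consider the interval on which $|o_j-o_+(a_j)|\le\delta/2$ for all $j$. There $|o_j-a_j^+|\le2\delta$, so the network is evaluated with error $O(\delta)$. By Gronwall's inequality, $\hat\xi$ and the output are within $O(\delta)$ of their exact values. In particular, $X_{\rm p}$ is bounded independently of $\Gamma$.

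On this interval we also have $2o_j-a_j\ge\delta$ and
$$o_j''=\Gamma\big(a_j'o_j-(2o_j-a_j)o_j'\big),\qquad o_j'(0)=0 .$$
Hence $|o_j'|\le\sup|a_j'o_j|/\delta$. By induction on $j$, all $o_j'$ are bounded independently of $\Gamma$. Since $o_j'=-\Gamma(o_j-o_+)(o_j-o_-)$ and $o_j-o_-\ge\delta$, we obtain $|o_j-o_+|=O(1/\Gamma)$. For large $\Gamma$, the interval is therefore all of $[0,T_2]$. Fix $\delta$ and $\Gamma$ so that the output error is at most $\varepsilon/4$.

*The sampler.* For $0\le k\le K$, let
$$\vartheta_k(\tau)=\mathrm{sp}'\big(\beta(\tau-k\Delta)\big),$$
which solves the quadratic equation $\vartheta_k'=\beta\vartheta_k(1-\vartheta_k)$. Put $\chi_k=\vartheta_k-\vartheta_{k+1}$ for $0\le k<K$. These functions are nonnegative, have sum at most $1$, have integral $\Delta$ over $\mathbb R$, and tend to $\mathbf 1_{I_k}$ in $L^1$ as $\beta\to\infty$.

Introduce registers $\varrho_k\in\mathbb R^m$, started at zero, with $\varrho_k=0$ for $k<0$. Set
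$$\varrho_k'=\chi_k\sigma/\Delta,\qquad\alpha=\sum_{k=0}^{K-1}\chi_k\,\frac{\varrho_{k-1}-2\varrho_{k-2}+\varrho_{k-3}}{\Delta^2}.$$
Then $|\varrho_k|\le\bar\sigma$, so $\alpha$ obeys the bound required by the processor. As $\beta\to\infty$, $\alpha$ converges in $L^1$ to the right side of (12). For large $\beta$, the output is thus within $\varepsilon/2$ of $\omega$.

*The lift.* Write the full system as $X'=\Phi(X,\sigma)$, with $X=(\vartheta,\varrho,X_{\rm p})$ and affine output $Y(X_{\rm p})$. Define
$$G_0(\sigma,X,\Pi)=\Pi^\top\Phi(X,\sigma)+\sigma^\top Y(X_{\rm p}).$$
Hamilton's equations $X'=\nabla_\Pi G_0$, $\Pi'=-\nabla_XG_0$, with $\Pi(0)=0$, leave the equation for $X$ unchanged. Their output is
$$\nabla_\sigma G_0=Y(X_{\rm p})+\Delta^{-1}\sum_k\chi_k\Pi_{\varrho_k}.$$

We show that the last term is small. The processor state does not enter the equations for $\vartheta$ and $\varrho$. Its momentum therefore solves a closed linear equation whose coefficients and forcing are bounded independently of $\beta$. Register $k$ is read only through $\chi_{k+1},\chi_{k+2},\chi_{k+3}$, each of which is at most $\vartheta_{k+1}$. Hence $|\Pi_{\varrho_k}'|\le C\vartheta_{k+1}$, with $C$ independent of $\beta$. Writing $a=\beta(\tau-(k+1)\Delta)$, we get
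$$|\chi_k\Pi_{\varrho_k}|\le C(1-\vartheta_{k+1})\int_{-\infty}^\tau\vartheta_{k+1}=\frac C\beta\,\frac{\mathrm{sp}(a)}{1+\exp a}\le\frac C\beta .$$
Fix $\beta$ so that $|\nabla_\sigma G_0-\omega|\le3\varepsilon/4$. The remaining momenta solve linear equations with bounded coefficients and forcing, so all trajectories lie in one compact set.

*The symmetry.* Put $\zeta=X+\mathrm i\Pi$. Add one complex coordinate $\zeta_0$, and define
$$Z=(\zeta_0,\zeta),\qquad G(\sigma,Z)=G_0(\sigma,\bar\zeta_0\zeta/M_0),\qquad Z_0=(M_0,\zeta(0)),$$
where $M_0>0$. Then (ii) holds, and it implies that $|Z|$ is conserved. In the variables $(\sigma,\zeta_0-M_0,\zeta)$, we have $G\to G_0$ in $C^1$ on compact sets as $M_0\to\infty$. Continuous dependence gives (iii) for large $M_0$.

Finally, $\dim X\le C_0\mathcal S$, and $G_0$ is a sum of at most $C_0\mathcal S$ terms. Each term is a product of at most three affine functions of $\zeta$, possibly multiplied by one $\sigma_i$. After the substitution, each such product is a polynomial of degree at most six in at most eight real-linear forms of $Z$. By polarization, it is a linear combination of a bounded number of powers of linear forms. This proves (i). ∎

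### B. Proof of Lemma 2

We first show that, up to a quadratic polynomial, either sign of a monomial can be produced with nonnegative weights.

Fix $3\le k\le7$. The functions $\mathrm{sp}^{(3)},\dots,\mathrm{sp}^{(2k-1)}$ are linearly independent, since they are polynomials of distinct degrees in $\mathrm{sp}'$. Each has integral zero over $\mathbb R$, so no nontrivial linear combination of them is nonnegative. It follows that the vectors
$$\big(\mathrm{sp}^{(3)}(b),\dots,\mathrm{sp}^{(2k-1)}(b)\big),\qquad b\in\mathbb R,$$
generate $\mathbb R^{2k-3}$ as a convex cone.

By Carathéodory's theorem, for either sign there are $2k-3$ pairs $a_j\ge0$, $b_j$ such that $\sum_ja_j\,\mathrm{sp}^{(l)}(b_j)$ equals $\pm k!$ for $l=k$ and vanishes for the other $l$ in this range. Taylor's formula gives, in $C^1$ on bounded sets,
$$\pm a^k=\delta^{-k}\sum_ja_j\,\mathrm{sp}(b_j+\delta a)-Q_\delta(a)+O(\delta^k), \tag{20}$$
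where $Q_\delta$ is a quadratic polynomial with leading coefficient $O(\delta^{2-k})$.

Apply (20) to each term $\ell^k$ of $G$ with $k\ge3$. For a term $\sigma_i\ell^{k-1}$ with $k\ge3$, put $\delta'=\delta^{k-1}$ and write
$$\sigma_i\ell^{k-1}=\frac{(\ell+\delta'\sigma_i)^k-\ell^k}{k\delta'}+O(\delta').$$
Apply (20) to both powers, with the signs that they carry in $G$. The resulting error is $O(\delta^k/\delta')=O(\delta)$. The coefficient of $\sigma_i^2$ in the quadratic correction is $O(\delta'\delta^{2-k})=O(\delta)$.

Up to an error $O(\delta)$ in $C^1$, the function $G+\frac\mu2|\sigma|^2$ is thus a nonnegative combination of $C_0\mathcal S$ softplus neurons plus a quadratic polynomial $Q$. The $\sigma\sigma$ block of the Hessian of $Q$ is $\mu I+O(\delta)$. Fix $\delta$ so that the error is at most $\varepsilon/2$ and this block is positive definite. By the Schur complement criterion, $Q+\frac\Omega2|Z|^2$ is convex for all large $\Omega$.

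This convex quadratic is an affine function plus at most $m+2n_h$ squares of linear forms. Up to an affine function, each square $\ell^2$ is the $C^1$ limit of $8\delta''^{-2}\,\mathrm{sp}(\delta''\ell)$ as $\delta''\to0$. One more neuron per square therefore completes the construction. ∎

### C. Proof of Lemma 4

Replace $\omega$ in (13) by $\mathrm{clip}_{b(\tau)}(\omega)$, where $b$ is the nonincreasing piecewise linear function that interpolates
$$b=b_{\max}\ \text{ on }[0,t_0],\qquad b=\epsilon_0+5\mu\ \text{ on }[3t_0/2,T],\qquad b=0\ \text{ on }[T+t_0,\infty).$$
Here $b_{\max}-5\mu$ exceeds $\epsilon_0$ and all values of $\|v^\circ\|_\infty$ on $[0,T]$ for inputs bounded by $R$. This change costs one clock state and $O(m)$ neurons, so Lemmas 1–3 still apply.

In the proof of Theorem 2, the unclipped output is bounded by $\|v^\circ\|_\infty+5\mu$ on each interval considered. Since $\tau(t)\le t$, the clip is inactive there. Hence (11) holds as before.

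Choose $\delta$ as in that proof, and $\nu\le\delta/(2T)$. Then choose $T_2\ge3T$ with
$$\tfrac34\nu(T_2-t_0)\ge3T\sqrt m\,Rb_{\max}+1,$$
and choose $\varepsilon\le1/4$ last, as small as needed. By causality we may assume $|e|\le R$ at all times.

If $t_1\ge t_0$, then $\|\omega\|_\infty\le3\mu$ on $[0,t_0]$. Lemma 3(b) and (d) give $S(z(t_0))\le C\mu$, and (18) follows from (9).

Now let $t_1<t_0$, and let $t_3\le T_2$ be maximal such that $\Lambda\ge\varepsilon$ on $[t_0,t_3]$. By Step 3 and (15), $t_3\ge T$. On $[t_0,t_3]$ we have $\gamma\ge1-\varepsilon\ge3/4$. Thus $\tau(T)\ge3t_0/2$, and $\tau\ge T+t_0$ at all times in $[3T,t_3]$. It follows that $\|\omega\|_\infty\le\epsilon_0+5\mu$ on $[t_0,t_3]$, and that $\omega=0$ on $[3T,t_3]$.

For $t_0\le t\le t_3$, Lemma 3(a) and $\dot\sigma=e$ now give
$$\int_{t_0}^te^\top v\ge\tfrac\mu2|\sigma(t)|^2-C\mu-\epsilon_0\int_{t_0}^{\min\{t,3T\}}\|e\|_1 . \tag{21}$$

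If $t_3<T_2$, then $\Lambda(t_3)=\varepsilon$. If $t_3=T_2$, then Lemma 3(b) and the choice of $T_2$ give $\Lambda(t_3)\le\frac\mu2|\sigma(t_3)|^2$. In both cases, Lemma 3(d) yields
$$S(z(t_3))\le\tfrac\mu2|\sigma(t_3)|^2+2\varepsilon .$$
For $t>t_3$, (9) gives $\int_{t_3}^te^\top v\ge-S(z(t_3))$. Adding this to (21), evaluated at $t_3$, proves (18). ∎
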